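# Central versus Local Computation in Semi-Online Cooperative MIMO Precoding: A Quadratic Law and the Cost of Power Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—In hierarchical semi-online precoding, a central controller (CC) restarts from the last executed precoder it has received and makes $m$ gradient evaluations. Each access point (AP) then takes $n$ undamped gradient steps of its own. We ask how many local steps the CC can keep stable on every network if its update rule is ours to design. The answer is of order $m^2$. For a constant channel without power limits, the best fixed linear rule works exactly when $n<\csc^2(\pi/(4m+4))$, and no adaptive Krylov rule works uniformly in the number of users when $n>3(m+1)^2$. With per-AP power limits, a projected momentum rule works for $n\le m(m+5)/10$. Its dynamic regret is sublinear whenever the accumulated variation and estimation error of the channel and the target are sublinear. For the plain gradient rule, we show that power limits lower the worst-case threshold from about $3.591m$ to $m+\Theta(\sqrt m)$. Above this threshold, it can have linear regret on a constant, perfectly known channel.**

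***Index Terms*—Semi-online optimization, cooperative precoding, local updates, stability, Chebyshev polynomials, dynamic regret.**

## I. Introduction

Cooperative multiple-input multiple-output (MIMO) precoding needs global channel state information (CSI), which reaches a central controller (CC) only after a backhaul delay. Wang, Dong, Liang, Boudreau, and Abou-Zeid [1] addressed this with Semi-Online Precoding with Information Parsing (SOPIP). The CC takes $m$ projected gradient steps using delayed global CSI. Each access point (AP) then takes $n$ more steps using its timely local CSI, with the precoders of the other APs frozen.

Only the local steps see timely CSI, so there is good reason to take many of them. However, every AP corrects the same residual as if it were acting alone. Together the APs overshoot, and the CC must repair the overshoot in the next round trip. This raises a design question: *how much local computation can a given amount of central computation support?*

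The regret bounds in [1] do not settle this question. They contain an accumulated gradient error, which includes the error from freezing the other APs and need not be sublinear even for a constant channel. They also rely on strong convexity of the precoding deviation, which fails when there are more antennas than users. We use neither ingredient. Our contributions are as follows:

- For a constant channel without power limits, we show that the best fixed linear central rule converges on every network exactly when $n<\csc^2\frac{\pi}{4m+4}\approx1.62(m+1)^2$. This rule is a Chebyshev iteration whose longest step is left to the APs. The plain gradient rule of SOPIP tolerates only about $3.591m$ local steps.
- In the same setting, we show that adaptivity gains at most a constant factor. If $n>3(m+1)^2$, then for each horizon there is a network on which every Krylov rule suffers exponential growth of the deviation over that horizon.
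- With per-AP power limits, we give a projected momentum rule that supports $n\le m(m+5)/10$ for $m\ge2$. We bound its dynamic regret under time-varying, delayed, and inaccurate CSI. The AP algorithm and the backhaul messages are unchanged.
- We show that power limits change the threshold of SOPIP itself. The same regret bound holds for $n\le m+\sqrt m$. For $m\ge2$ and $n>m+4\sqrt m+2$, there are a constant channel and an initialization with linear regret, although the target lies strictly within the power limits.

Our negative results are worst-case statements, and the networks that prove them have many APs. They concern the architecture of [1], in which the CC restarts from the executed precoder and the APs are undamped. They do not apply to a CC that stores its own iterates and discards the work of the APs.

**TABLE I. Number $n$ of Local Steps Supported on Every Network ($m\ge2$)**

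| Central rule | No power limits | Per-AP power limits |
|---|---|---|
| Plain gradient | threshold $(3.591\ldots+o(1))m$ | works if $n\le m+\sqrt m$; fails if $n>m+4\sqrt m+2$ |
| Best fixed rule | threshold $\csc^2\frac{\pi}{4m+4}$ | works if $n\le m(m+5)/10$; locally unstable if $n>\csc^2\frac{\pi}{4m+4}$ |
| Adaptive Krylov | fails if $n>3(m+1)^2$ | not studied |

*Organization:* Section II reviews related work, and Section III gives the model. Section IV treats networks without power limits. Section V presents the momentum rule, Section VI analyzes the plain rule under power limits, and Section VII concludes.

*Notations:* We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\langle x,y\rangle=\Re\,\mathrm{tr}\{x^Hy\}$. For $\mathbf\Gamma\succeq0$, we write $\langle x,y\rangle_\Gamma=\langle x,\mathbf\Gamma y\rangle$ and $\|x\|_\Gamma^2=\langle x,x\rangle_\Gamma$. The projection onto $\mathcal V$ is $\mathcal P_{\mathcal V}$. Intermediate precoders are denoted by lower-case letters.

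## II. Related Work

### A. Timely Local and Delayed Global CSI

The closest works are [1] and its counterpart for general convex costs [2]. Both use plain gradient steps at the two levels. Miretti and Stańczak [3] derived the optimal team precoder for this information pattern under a statistical channel model, without a computation budget. We are not aware of published work that optimizes the central rule against a given number of local steps.

### B. Parallel Local Updates

The local phase of SOPIP is an inexact block Jacobi update, which is known to overshoot. The usual remedies restrain the local updates. The analysis of FedBCD [4] uses a step size of order $1/n$, and its experiments add a proximal term for large $n$. CoCoA+ [5] inflates the local curvature. Here the local updates are left as they are, and only the central rule provides stability.

### C. Long Steps and Acceleration

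The local phase resembles one long gradient step. Long steps are central to Chebyshev iteration [6] and to recent step-size schedules [7]–[9]. Polynomial multigrid smoothers [10] also gain a factor quadratic in their degree. In our problem, the long step is applied through a channel-dependent preconditioner that need not commute with the Hessian, and it is interleaved with projections.

The two stages of our momentum rule are variants of Güler's accelerated proximal method [11] and of methods that make gradients small [12], [13]. Concatenating such stages is a known technique [13], [14]. Our contribution there is to show that it absorbs quadratically many undamped local steps.

## III. System Model and Problem Formulation

### A. Semi-Online Cooperative Precoding

We follow [1]. A total of $C$ APs serve $K$ users over the channel $\mathbf H_t=[\mathbf H_t^1,\dots,\mathbf H_t^C]$. AP $c$ executes a precoder in $\mathcal V^c=\{\mathbf V^c:\|\mathbf V^c\|^2\le P^c_{\max}\}$. Let $\mathcal V=\prod_c\mathcal V^c$ and $R=2(\sum_cP^c_{\max})^{1/2}$. For desired precoders $\mathbf W_t\in\mathcal V$, the deviation and the dynamic regret are

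$$f_t(\mathbf V)=\|\mathbf H_t(\mathbf V-\mathbf W_t)\|^2,\qquad \mathrm{RE}_T=\sum_{t=1}^Tf_t(\mathbf V_t).$$

The available estimates are $\hat{\mathbf H}_t$ and $\hat{\mathbf W}_t\in\mathcal V$. The step-size parameter satisfies $\alpha\ge\|\mathbf H_t\|_2^2$ and $\alpha\ge\|\hat{\mathbf H}_t\|_2^2$.

Let $\tau\ge1$ be the total delay and $\tau_l\le\tau$ the local delay. The precoders $\mathbf V_1,\dots,\mathbf V_\tau\in\mathcal V$ are arbitrary. For $t>\tau$, the CC uses $\hat{\mathbf H}_{t-\tau}$ and $\hat{\mathbf W}_{t-\tau}$ to map $\mathbf V_{t-\tau}$ to some $z\in\mathcal V$. It sends AP $c$ the block $z^c$ and the parsed information

$$\hat{\mathbf G}^c=\sum_{c'\ne c}\hat{\mathbf H}^{c'}_{t-\tau}z^{c'}-\hat{\mathbf H}_{t-\tau}\hat{\mathbf W}_{t-\tau}.$$

AP $c$ sets $y_0^c=z^c$, iterates

$$y^c_{j+1}=\mathcal P_{\mathcal V^c}\Big\{y_j^c-\tfrac1\alpha\hat{\mathbf H}^{cH}_{t-\tau_l}\big(\hat{\mathbf H}^c_{t-\tau_l}y^c_j+\hat{\mathbf G}^c\big)\Big\},\tag{1}$$

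and executes $\mathbf V_t^c=y_n^c$. The step counts $m,n\ge1$ are called $J_{\rm CC}$ and $J_{\rm AP}$ in [1].

### B. Central Rules

Call the network *static* if $\mathbf H$ and $\mathbf W$ are constant and known exactly. In this case, define

$$\mathbf L=\mathbf H/\sqrt\alpha,\qquad F(x)=\tfrac12\|\mathbf L(x-\mathbf W)\|^2,\qquad \mathcal S(x)=\mathcal P_{\mathcal V}\{x-\nabla F(x)\}.$$

With $\mathbf Q=\mathrm{blkdiag}(\mathbf L^{cH}\mathbf L^c)$, we have $0\preceq\mathbf Q\preceq\mathbf I$, and (1) becomes

$$y_{j+1}=\mathcal P_{\mathcal V}\{y_j-\nabla F(z)-\mathbf Q(y_j-z)\}.\tag{2}$$

A *round trip* is the map $x\mapsto z\mapsto y=y_n$. The $\tau$ interleaved sequences of round trips do not interact, so it suffices to study one of them. The *plain rule* of [1] is $z=\mathcal S^m(x)$.

Without power limits, a rule built from $m$ gradient evaluations and affine combinations has the form

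$$z-\mathbf W=p(\mathbf L^H\mathbf L)(x-\mathbf W),\qquad \deg p\le m,\quad p(0)=1.\tag{3}$$

It is *fixed* if the same real polynomial $p$ is always used. It is an *adaptive Krylov rule* if $p$ may be chosen anew in each round trip, with full knowledge of the channel and the past. The latter class includes $m$ conjugate gradient iterations.

## IV. Optimal Central Rules without Power Limits

Throughout this section, the network is static and there are no power limits.

### A. Fixed Rules

We first show that stability on all multi-user networks follows from two scalar conditions.

**Theorem 1.** Let the CC use a fixed rule $p$.

i) If $|(1-a)p(a)|<1$ and $|(1-na)p(a)|<1$ for all $a\in(0,1]$, then the deviation tends to zero geometrically on every network, from every initial precoder.

ii) If $|(1-na)p(a)|>1$ for some $a\in(0,1]$, then on some single-user network every nonzero initial deviation grows geometrically.

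*Proof:* Let $\mathbf A^c=\mathbf L^c\mathbf L^{cH}$ and $\mathbf A=\sum_c\mathbf A^c\preceq\mathbf I$. By (2) and (3), a round trip multiplies the residual $\mathbf L(x-\mathbf W)$ by

$$(\mathbf I-\mathbf M)p(\mathbf A),\qquad \mathbf M=\sum_c\big[\mathbf I-(\mathbf I-\mathbf A^c)^n\big].\tag{4}$$

Since $a\le1-(1-a)^n\le na$ on $[0,1]$, we have $\mathbf A\preceq\mathbf M\preceq n\mathbf A$. Restrict all operators to the range of $\mathbf L$, where $\mathbf A\succ0$. Then

$$\mathbf M=\mathbf A^{1/2}\Big(\tfrac{n+1}2\mathbf I+\tfrac{n-1}2\mathbf\Delta\Big)\mathbf A^{1/2},\qquad\|\mathbf\Delta\|_2\le1.$$

Conjugating by $\mathbf A^{1/2}$ shows that the operator in (4) is similar to $s_0(\mathbf A)-\mathbf\Delta s_1(\mathbf A)$, where

$$s_0(a)=\big(1-\tfrac{n+1}2a\big)p(a),\qquad s_1(a)=\tfrac{n-1}2ap(a).$$

We now use a small-gain argument. The hypotheses of i) give $|s_0|+|s_1|=\max|s_0\pm s_1|<1$ on $(0,1]$. Suppose that $\xi$ is an eigenvector whose eigenvalue satisfies $|\lambda|\ge1$. Then

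$$\|s_1(\mathbf A)\xi\|\overset{(a)}<\|(s_0(\mathbf A)-\lambda\mathbf I)\xi\|=\|\mathbf\Delta s_1(\mathbf A)\xi\|\le\|s_1(\mathbf A)\xi\|,$$

where $(a)$ holds because $|s_0(a)-\lambda|\ge1-|s_0(a)|>|s_1(a)|$ at every eigenvalue $a$ of $\mathbf A$. This contradiction proves i).

For ii), take one user and $C$ single-antenna APs with $\mathbf L^c=\sqrt{a/C}$. Then (4) is the scalar $(1-\phi_C(a))p(a)$, where

$$\phi_C(a)=C\big[1-(1-a/C)^n\big]\to na\quad\text{as }C\to\infty.\tag{5}$$

Its modulus exceeds one for large $C$. ■

**Corollary 1.** i) The plain rule converges on every network if

$$\kappa=\frac{n-1}{m+1}\Big(\frac{m(n-1)}{n(m+1)}\Big)^m<1,$$

and it diverges on some network if $\kappa>1$. The largest admissible $n$ is $(\varrho^\star+o(1))m$, where $\varrho^\star=3.591\ldots$ solves $\ln\varrho=1+1/\varrho$.

ii) Let $a_i=\sin^2\frac{(2i-1)\pi}{4m+4}$ and $n^\star=1/a_1$. The rule

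$$p^\star(a)=\prod_{i=2}^{m+1}(1-a/a_i)$$

converges on every network for all $n<n^\star$. If $n>n^\star$, every fixed rule diverges on some network.

*Proof:* For $p(a)=(1-a)^m$, the maximum of $(na-1)p(a)$ on $[0,1]$ equals $\kappa$. It increases with $n$, and it tends to $\varrho e^{-1-1/\varrho}$ when $n/m\to\varrho$. Theorem 1 then gives i).

For ii), $q(a)=(1-n^\star a)p^\star(a)$ is the Chebyshev polynomial $T_{m+1}(1-2a)$, so $|q|\le1$ on $[0,1]$. We claim that $|p^\star|<1$ on $(0,1]$. For $a\le2a_1$, every factor of $p^\star$ lies in $(-1,1)$. For $a>2a_1$, we have $|1-n^\star a|>1$. Hence, for $0\le h<n^\star$, the convex combination

$$(1-ha)p^\star=(1-h/n^\star)\,p^\star+(h/n^\star)\,q$$

has modulus below one on $(0,1]$. Taking $h=1$ and $h=n$ verifies the hypotheses of Theorem 1 i).

Conversely, suppose that $|(1-na)p(a)|\le1$ on $[0,1]$. Substituting $a=\sin^2(\omega/2)$ turns this product into a real trigonometric polynomial $\psi$ of degree at most $m+1$, with $|\psi|\le1=\psi(0)$. The Bernstein–Szegő inequality [15] states that $\psi'^2\le(m+1)^2(1-\psi^2)$. Thus $\arccos\psi$ is $(m+1)$-Lipschitz, and $\psi$ has no zero with $|\omega|<\pi/(2m+2)$. Since $\psi$ vanishes where $a=1/n$, we obtain $n\le n^\star$. Theorem 1 ii) completes the proof. ■

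The number $n^\star$ is irrational by Niven's theorem, so $n=n^\star$ never occurs. The rule $p^\star$ differs from the plain rule only in its step sizes, which are $1/(\alpha a_i)$. For $m=8$, this change raises the admissible number of local steps from 31 to 131.

**Remark 1.** Suppose that power limits are present and that $\mathbf W$ is in the interior of $\mathcal V$. Near $\mathbf W$, no projection is active. Any rule built from $m$ steps $\mathcal S$ and fixed affine combinations then reduces to (3). If $n>n^\star$, the target is therefore an unstable fixed point on some network, for every such rule.

### B. Adaptive Rules

An adaptive rule can cancel $m$ eigenvalues of $\mathbf A$ in each round trip. The next result therefore lets the number of users grow with the horizon.

**Theorem 2.** Let $n>3(m+1)^2$ and $\delta=4\big(1-\frac{2e(m+1)}{\pi\sqrt{n-1}}\big)$. Then $\delta>0$. For every $J$, there are a network with $J(m+1)+1$ users and an initial precoder $x^{(0)}$ with $F(x^{(0)})>0$ such that, under every adaptive Krylov rule, the precoder after $j\le J$ round trips satisfies

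$$F(x^{(j)})\ge\frac{e^{\delta j}}{8j(m+1)+4}\,F(x^{(0)}).\tag{6}$$

*Proof:* We have $\delta>0$ because $n-1\ge3(m+1)^2$ and $2e<\pi\sqrt3$.

As is usual for Krylov lower bounds [16], we place the spectrum at Chebyshev nodes. Let $K=J(m+1)+1$, $\omega_i=(2i-1)\pi/(2K)$, and $\lambda_i=\sin^2(\omega_i/2)$ for $i=1,\dots,K$. Take $C$ identical APs with $\mathbf L^c=\mathrm{diag}(\sqrt{\lambda_i/C})$. Choose $x^{(0)}$ so that every entry of the residual equals one. By (5), we can choose $C$ so that

$$|1-\phi_C(\lambda_i)|^j\ge\tfrac12|1-n\lambda_i|^j\qquad\text{for all }i\text{ and all }j\le J.$$

Let $P$ be the product of the first $j$ polynomials chosen by the rule, and let $D=j(m+1)$. Substituting $a=\sin^2(\omega/2)$ in $(1-na)^jP(a)$ gives an even trigonometric polynomial $\psi(\omega)=\sum_{|k|\le D}c_ke^{\mathrm ik\omega}$. By (4),

$$\frac{F(x^{(j)})}{F(x^{(0)})}\ge\frac1{4K}\sum_i|\psi(\omega_i)|^2\overset{(a)}=\frac14\|c\|^2,\tag{7}$$

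where $(a)$ holds because the midpoint rule is exact for even trigonometric polynomials of degree below $2K$.

We have $\psi(0)=1$, and $\psi$ has zeros of order at least $j$ at $\pm\omega_0$, where $\omega_0=2\arcsin n^{-1/2}\le2/\sqrt{n-1}$. For complex $\omega$, we also have $|\psi(\omega)|\le\sqrt{2D+1}\,\|c\|\,e^{D|\Im\omega|}$. Jensen's formula on the disc of radius $e\omega_0$ now gives

$$2j\le\ln\big(\sqrt{2D+1}\,\|c\|\big)+\frac{2e}\pi D\omega_0.$$

Hence $\|c\|^2\ge e^{\delta j}/(2D+1)$. Substituting this into (7) yields (6). ■

**Remark 2.** The condition in [1] is $\alpha\ge\|\mathbf H\|^2$, which is stronger than ours. The networks in Theorems 1 and 4 satisfy it. The network in Theorem 2 is only required to satisfy $\alpha\ge\|\mathbf H\|_2^2$.

## V. A Momentum Rule under Power Limits

### A. CC's Algorithm

With power limits, a round trip is nonlinear, and the spectral argument no longer applies. Algorithm 1 splits the budget into two stages. The first repairs the previous overshoot. The second makes the last projected step short, which limits the next overshoot. In operation, the CC evaluates $\mathcal S$ using its delayed estimates.

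**Algorithm 1** Momentum rule, with input $x\in\mathcal V$ and $m\ge2$

1. Set $k=\lceil m/2\rceil$, $l=m-k$, $b_j=j(j+3)/2$, and $w_0=\zeta_0=x$.
2. For $j=1,\dots,k$, compute
$$q_j=\frac{b_{j-1}w_{j-1}+(j+1)\zeta_{j-1}}{b_j},\quad w_j=\mathcal S(q_j),\quad\zeta_j=\zeta_{j-1}-(j+1)(q_j-w_j).$$
3. Set $z_l=w_k$ and $\mu_l=0$.
4. For $i=l,\dots,1$, compute
$$z_{i-1}=\mathcal S(z_i-\mu_i),\quad e_i=z_i-\mu_i-z_{i-1},\quad\mu_{i-1}=\tfrac{i-1}{i+2}(\mu_i+2e_i).$$
5. Output $z=z_0$.

### B. Performance Analysis

We first consider a static network. Let $\mathbf\Gamma=\mathbf I-\mathbf L^H\mathbf L$, so that $0\preceq\mathbf\Gamma\preceq\mathbf I$. The first lemma is the standard fact that a projected gradient step on a quadratic is a proximal step in the $\mathbf\Gamma$ seminorm.

**Lemma 1.** For any $q$, let $w=\mathcal S(q)$ and $d=q-w$. For all $v\in\mathcal V$,

$$\langle\nabla F(w),v-w\rangle\ge\langle d,v-w\rangle_\Gamma,\tag{8}$$

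$$F(v)\ge F(w)+\langle d,v-w\rangle_\Gamma+\tfrac12\|\mathbf L(v-w)\|^2.\tag{9}$$

*Proof:* See Appendix A.

Both the plain rule and Algorithm 1 end with a step $z=\mathcal S(q)$. We denote its length by $\gamma=\|q-z\|_\Gamma$. This length controls the whole local phase, for any number of APs.

**Lemma 2.** Let $g=\nabla F(z)$ and $u=z-y$. Then

$$\|u\|^2\le n\langle g,u\rangle\le n^2\gamma^2,\qquad F(y)\le\tfrac12(n+1)R\gamma.\tag{10}$$

*Proof:* See Appendix B.

**Lemma 3.** For all $v\in\mathcal V$, Algorithm 1 satisfies

$$F(w_k)-F(v)\le\frac{\|x-v\|^2}{k(k+3)},\qquad F(w_k)-F(z)\ge\frac{(l+1)(l+2)}6\gamma^2.\tag{11}$$

*Proof:* See Appendix C.

The deviation of the executed precoder need not decrease from one round trip to the next. We instead track the deviation *halfway through the central computation*. To pass to time-varying channels, define

$$E_T=\sum_{t=1}^T\epsilon_t,\qquad\epsilon_t=\|\mathbf H_t-\mathbf H_{t-1}\|+\|\mathbf W_t-\mathbf W_{t-1}\|+\|\hat{\mathbf H}_t-\mathbf H_t\|+\|\hat{\mathbf W}_t-\mathbf W_t\|,$$

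with $\mathbf H_0=\mathbf H_1$ and $\mathbf W_0=\mathbf W_1$. This quantity does not depend on the executed precoders.

**Lemma 4.** Let the CC use Algorithm 1 or the plain rule. Let $\Phi(x)$ be the value of $F$ at a designated iterate of the rule started from $x$. Suppose that, on every static network and for all $x\in\mathcal V$,

$$\Phi(x)\le F(x),\qquad\Phi(y)\le\Phi(x)-\eta\gamma^2,\tag{12}$$

where $\eta>0$ depends only on $m$ and $n$. Then, for every channel sequence, every initialization, and $T\ge2$,

$$\mathrm{RE}_T=\mathcal O\big(\tau\log T+\sqrt{\tau TE_T}\big).\tag{13}$$

The implied constant depends only on $m$, $n$, $\alpha$, and $R$.

*Proof:* See Appendix D.

**Theorem 3.** If $m\ge2$ and $n\le m(m+5)/10$, then Algorithm 1 combined with the local updates (1) achieves (13).

*Proof:* Let $\Phi(x)=F(w_k)$. The first inequality of (11), with $v=x$, gives $\Phi(x)\le F(x)$. Furthermore,

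$$\Phi(y)\overset{(a)}\le F(z)+\frac{\|y-z\|^2}{k(k+3)}\overset{(b)}\le\Phi(x)-\Big(\frac{(l+1)(l+2)}6-\frac{n^2}{k(k+3)}\Big)\gamma^2.$$

Here $(a)$ is the first inequality of (11) with input $y$ and $v=z$, and $(b)$ follows from (10) and the second inequality of (11). Since $k\ge m/2$ and $l\ge(m-1)/2$,

$$\frac{k(k+3)(l+1)(l+2)}6\ge\frac{m(m+1)(m+3)(m+6)}{96}>\frac{m^2(m+5)^2}{100}\ge n^2.$$

Thus (12) holds, and Lemma 4 applies. ■

**Remark 3.** For bounded delay, the regret is sublinear whenever $E_T=o(T)$. By Remark 1, the order $m^2$ is optimal among projected rules with fixed coefficients. The proof uses only the convexity and compactness of the sets $\mathcal V^c$, so it also covers per-antenna power limits.

## VI. The Plain Rule under Power Limits

We now show that the threshold $3.591m$ of Corollary 1 does not survive active power limits. The positive part of the result needs a sharper repair estimate. Its proof starts from the $1/(4k)$ bound for proximal steps [17] and retains the curvature terms.

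**Lemma 5.** For a static network, let $y,z\in\mathcal V$, $u=z-y$, $k\ge0$, and $\lambda=1+\sqrt{4k+1}$. Then

$$(4k+\lambda)\big(F(\mathcal S^ky)-F(z)\big)\le\|u\|^2-\lambda\langle\nabla F(z),u\rangle.\tag{14}$$

*Proof:* See Appendix E.

The negative part rests on the following construction.

**Lemma 6.** Let $m\ge2$. Suppose that $\sigma\in(0,1)$ and an integer $C_0\ge1$ satisfy

$$C_0\big[1-(1-\sigma/C_0)^n\big]>2+m\sigma\frac{1+\sigma}{1-\sigma}.\tag{15}$$

Then there is a static network with four users, $C_0+5$ single-antenna APs, and $\mathbf W$ in the interior of $\mathcal V$, on which the plain rule has $f_t(\mathbf V_t)\ge\alpha$ for all $t$ from a suitable initialization.

*Proof:* See Appendix F.

**Theorem 4.** Let the CC use the plain rule, as in SOPIP.

i) If $n\le m+\sqrt m$, then (13) holds.

ii) If $m\ge2$ and $n>m+4\sqrt m+2$, then $\mathrm{RE}_T\ge\alpha T$ for some static network with an interior target and some initialization.

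*Proof:* For i), let $k=\lfloor m/2\rfloor$ and $\Phi(x)=F(\mathcal S^kx)$. As shown in (18) of Appendix E, each plain step lowers $F$ by at least its squared $\mathbf\Gamma$-length, and these lengths do not increase. Hence $\Phi\le F$ and $F(z)\le\Phi(x)-(m-k)\gamma^2$. By (14) and (10),

$$(4k+\lambda)\big(\Phi(y)-F(z)\big)\le(n-\lambda)\langle g,u\rangle\le\max\{n(n-\lambda),0\}\,\gamma^2.$$

So (12) holds if $n(n-\lambda)<(m-k)(4k+\lambda)$. The right side is at least $m^2-1+\lambda m/2$, which is positive. By convexity in $n$, it suffices to check the case $n=m+\sqrt m$, which amounts to

$$2m^{3/2}+m+1<\lambda\big(\tfrac32m+\sqrt m\big).$$

This holds because $\lambda\ge1+\sqrt{2m-1}\ge\sqrt{2m}+\frac12$. Lemma 4 now gives i).

For ii), take $\sigma=1/(1+\sqrt m)$. The right side of (15) equals $\sigma(m+4\sqrt m+2)$, while the left side tends to $\sigma n$ as $C_0\to\infty$. Lemma 6 therefore applies for large $C_0$. ■

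**Remark 4.** When $n/m$ stays above one, the number of APs need not grow with $m$. Let $n\ge\varrho m$ with $\varrho>1$, and take $\sigma=C_0\ln\varrho/(\varrho m)$. Then (15) holds for large $m$ as soon as $C_0>2\varrho/(\varrho-1-\ln\varrho)$. For example, 19 APs suffice when $n=2m$ and $m$ is large. At this ratio, Corollary 1 shows that the same network converges once its power limits are removed.

## VII. Conclusions

We have determined the order of the local computation that a restarting CC can support in semi-online cooperative precoding. With a suitable rule, $m$ central gradient evaluations stabilize $\Theta(m^2)$ undamped local steps. Without power limits, we found the exact threshold for fixed rules and showed that adaptivity gains at most a constant factor. With power limits, a momentum rule attains the same order, while the plain rule supports only $m+\Theta(\sqrt m)$ steps. Three constants remain undetermined: the coefficient of $m^2$ under power limits, the coefficient of $m^2$ for adaptive rules, and the coefficient of $\sqrt m$ for the plain rule.

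## Appendix A: Proof of Lemma 1

The projection satisfies $\langle q-\nabla F(q)-w,v-w\rangle\le0$. Since $F$ is quadratic, $q-\nabla F(q)-w=\mathbf\Gamma d-\nabla F(w)$, which gives (8). Substituting (8) into the exact expansion of $F$ about $w$ gives (9). ■

## Appendix B: Proof of Lemma 2

Let $u_j=z-y_j$ and $\delta_j=u_{j+1}-u_j$. The projection inequality for (2), tested at $y_j$, gives

$$\langle g,\delta_j\rangle\ge\|\delta_j\|^2+\langle u_j,\delta_j\rangle_Q=\|\delta_j\|^2_{I-Q/2}+\tfrac12\big(\|u_{j+1}\|_Q^2-\|u_j\|_Q^2\big).$$

Summing over $j<n$ and applying the Cauchy–Schwarz inequality, we obtain

$$\langle g,u\rangle\ge\tfrac1n\|u\|^2_{I-Q/2}+\tfrac12\|u\|_Q^2\ge\tfrac1n\|u\|^2.$$

By (8) with $v=y$, we have $\langle g,u\rangle\le\gamma\|u\|$. Hence $\|u\|\le n\gamma$ and $\langle g,u\rangle\le n\gamma^2$.

By (8) with $v=\mathbf W$, we have $2F(z)=\langle g,z-\mathbf W\rangle\le R\gamma$. Finally,

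$$F(y)=F(z)-\langle g,u\rangle+\tfrac12\|\mathbf Lu\|^2\le\tfrac12R\gamma+\tfrac12R\cdot n\gamma.\quad■$$

## Appendix C: Proof of Lemma 3

All inner products and norms in this proof are taken with respect to $\mathbf\Gamma$.

For the first stage, let $d_j=q_j-w_j$ and $U_j=b_j(F(w_j)-F(v))+\frac12\|\zeta_j-v\|^2$. Note that $b_j-b_{j-1}=j+1$. Apply (9) at $w_j$ to the points $w_{j-1}$ and $v$, with weights $b_{j-1}$ and $j+1$. This gives

$$\begin{aligned}U_j-U_{j-1}&\le\langle d_j,\,b_jw_j-b_{j-1}w_{j-1}-(j+1)\zeta_{j-1}\rangle+\tfrac12(j+1)^2\|d_j\|^2\\&=\big(\tfrac12(j+1)^2-b_j\big)\|d_j\|^2\le0.\end{aligned}$$

Thus $U_k\le U_0$. Since $\mathbf\Gamma\preceq\mathbf I$, the first inequality of (11) follows.

For the second stage, let $\theta_i=1/((i+1)(i+2))$, so that $\theta_{i-1}-\theta_i=2\theta_i/i$. Define $s_l=0$ and $s_{i-1}=s_i+(\theta_{i-1}-\theta_i)e_i$. The recursion for $\mu_i$ gives $s_i=\theta_i\mu_i/i$ for $i\ge1$. Let

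$$N_i=\tfrac14i(i+1)(i+2)(i+3)\|s_i\|^2,\qquad Y_i=\theta_i\big(F(z_i)-F(z_0)\big)-\langle s_i,z_i-z_0\rangle+N_i.$$

Apply (9) at $z_{i-1}$ to the points $z_i$ and $z_0$, with weights $\theta_i$ and $\theta_{i-1}-\theta_i$. Since $z_i-z_{i-1}=e_i+\mu_i$, we obtain

$$\begin{aligned}Y_i-Y_{i-1}&\ge\langle\theta_ie_i-s_i,\,e_i+\mu_i\rangle+N_i-N_{i-1}\\&=\theta_i\Big\langle e_i-\frac{\mu_i}i,\,e_i+\mu_i\Big\rangle+\frac{\theta_i}{4i}\Big[(i+3)\|\mu_i\|^2-(i-1)\|\mu_i+2e_i\|^2\Big]\\&=\frac{\theta_i}i\|e_i\|^2.\end{aligned}$$

We have $Y_0=0$ and $Y_l=\theta_l(F(w_k)-F(z))$. Summing over $i$ and keeping only the term $i=1$ gives $Y_l\ge\gamma^2/6$. ■

## Appendix D: Proof of Lemma 4

By (10) and (12), every static round trip satisfies

$$\Phi(y)\le\Phi(x)-c_0F(y)^2,\qquad c_0=\frac{4\eta}{(n+1)^2R^2}.\tag{16}$$

Let $F_t$ and $\Phi_t$ correspond to the true pair $(\mathbf H_t,\mathbf W_t)$. Let $\bar y_t$ be the outcome of a static round trip for this pair, started from $\mathbf V_{t-\tau}$.

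A round trip consists of finitely many nonexpansive projections and polynomial operations on bounded arguments. Its iterates are therefore Lipschitz in the starting point and in all channel and target data, with constants that depend only on $m$, $n$, $\alpha$, and $R$. It follows that $\|\mathbf V_t-\bar y_t\|$ and $|\Phi_t(\mathbf V_{t-\tau})-\Phi_{t-\tau}(\mathbf V_{t-\tau})|$ are both $\mathcal O(\sum_{s=t-\tau}^t\epsilon_s)$, and that $\Phi_t$ and $F_t^2$ are Lipschitz on $\mathcal V$.

Write $p_t=\Phi_t(\mathbf V_t)$ and $\varphi_t=F_t(\mathbf V_t)$. Then $0\le p_t\le\varphi_t\le R^2/2$, and (16) yields

$$c_0\varphi_t^2\le p_{t-\tau}-p_t+\beta_t\quad(t>\tau),\qquad\beta_t\ge0,\quad\sum_{t>\tau}\beta_t=\mathcal O(\tau E_T).\tag{17}$$

For $\Lambda>0$, let $\lambda_t=\min\{\lfloor(t-1)/\tau\rfloor,\Lambda\}$. These weights vanish for $t\le\tau$ and satisfy $\lambda_{t+\tau}\le\lambda_t+1$. Multiplying (17) by $\lambda_t$ and summing by parts gives

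$$c_0\sum_{t>\tau}\lambda_t\varphi_t^2\le\sum_{t\le T}\varphi_t+\Lambda\sum_{t>\tau}\beta_t.$$

For $t>\tau$, we also have $2\varphi_t\le c_0\lambda_t\varphi_t^2+1/(c_0\lambda_t)$. Therefore,

$$\sum_{t\le T}\varphi_t\le\tau R^2+\Lambda\sum_{t>\tau}\beta_t+\frac1{c_0}\Big(\tau(1+\ln T)+\frac T\Lambda\Big).$$

Take $\Lambda=\sqrt{T/(\tau E_T)}$, or let $\Lambda\to\infty$ if $E_T=0$. Since $f_t=2\alpha F_t$, this proves (13). ■

## Appendix E: Proof of Lemma 5

Let $w_j=\mathcal S^jy$ and $d_j=w_{j-1}-w_j$. By (9),

$$\|d_{j+1}\|_\Gamma^2\le F(w_j)-F(w_{j+1})\le\langle d_j,d_{j+1}\rangle_\Gamma,\tag{18}$$

where the first inequality holds for $j\ge0$ and the second for $j\ge1$. In particular, $\|d_j\|_\Gamma$ is nonincreasing.

For $k=0$, (14) follows from the expansion of $F$ about $z$. Let $k\ge1$, $g=\nabla F(z)$, $\Delta_j=F(w_j)-F(z)$, and $b_j=\mathbf L(w_j-z)$. Applying (9) at $w_j$ with $v=z$ gives

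$$2\Delta_j+\|b_j\|^2\le2\langle d_j,w_j-z\rangle_\Gamma=\|w_{j-1}-z\|_\Gamma^2-\|w_j-z\|_\Gamma^2-\|d_j\|_\Gamma^2.$$

We sum this over $j\le k$. By (18), $\Delta_j\ge\Delta_k+(k-j)\|d_k\|_\Gamma^2$ and $\|d_j\|_\Gamma\ge\|d_k\|_\Gamma$. Hence

$$2k\Delta_k+k^2\|d_k\|_\Gamma^2+\|w_k-z\|_\Gamma^2+\sum_j\|b_j\|^2\le\|u\|_\Gamma^2.$$

The two middle terms add up to at least $2k\langle d_k,w_k-z\rangle_\Gamma\ge2k\Delta_k$. Thus

$$4k\Delta_k+\|\mathbf Lu\|^2+\sum_j\|b_j\|^2\le\|u\|^2.\tag{19}$$

Next, apply (9) at $w_j$ with $v=y$. Using $F(y)=F(z)-\langle g,u\rangle+\frac12\|\mathbf Lu\|^2$ and $\mathbf L(y-w_j)=-\mathbf Lu-b_j$, we obtain

$$\Delta_j+\langle d_j,y-w_j\rangle_\Gamma+\langle\mathbf Lu,b_j\rangle+\tfrac12\|b_j\|^2\le-\langle g,u\rangle.$$

Moreover, $\sum_j\langle d_j,y-w_j\rangle_\Gamma=\frac12\|\sum_jd_j\|_\Gamma^2+\frac12\sum_j\|d_j\|_\Gamma^2\ge0$. Averaging over $j$ therefore gives

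$$\Delta_k+\frac1k\sum_j\Big(\langle\mathbf Lu,b_j\rangle+\tfrac12\|b_j\|^2\Big)\le-\langle g,u\rangle.\tag{20}$$

Add $\lambda$ times (20) to (19). Since $k+\lambda/2=\lambda^2/4$, the result is

$$(4k+\lambda)\Delta_k+\frac1k\sum_j\Big\|\mathbf Lu+\frac\lambda2b_j\Big\|^2\le\|u\|^2-\lambda\langle g,u\rangle,$$

which implies (14). ■

## Appendix F: Proof of Lemma 6

The construction has two parts. Three variables oscillate as on a Huber-type loss, the usual worst case for gradient descent. This requires a large residual at one user. Three further variables could remove that residual, which makes the target feasible. Their unequal local step lengths keep them from doing so.

*1) Reduction to intervals.* Take a real channel and single-antenna APs. Let $\mathbf W$ and the initial precoders be real and supported on their first column. The iterates keep this form, so each AP controls one real variable, and projection is clipping to an interval. After translating the variables, we may prescribe arbitrary compact intervals and any affine residual $r$ that vanishes at an interior point. That point is $\mathbf W$, and $F=\frac12\|r\|^2$.

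If the column of $\mathbf L$ for an AP has squared norm $a$, its $n$ local steps amount to one clipped gradient step of size

$$h(a)=\sum_{i=0}^{n-1}(1-a)^i\in[1,n].$$

Indeed, the unclipped local iterates move monotonically, and an iterate that reaches an endpoint stays there.

We may also split a variable among $C_0$ identical APs, dividing its column and its interval by $\sqrt{C_0}$. This leaves the central steps unchanged and replaces $h(a)$ by $h(a/C_0)$.

*2) The oscillating part.* Let $\theta=\sqrt\sigma$ and $\bar h=h(\sigma/C_0)$. The left side of (15) equals $\sigma\bar h$. We can thus choose $\beta>0$, with $\sigma+2\beta^2$ slightly below one, such that

$$\sigma\bar h>2+m\sigma\nu,\qquad\nu=1+\sigma/\beta^2.\tag{21}$$

In particular, $n\ge3$. Set

$$\kappa_0=1-\sigma-\beta^2\in(0,1),\qquad D=\frac{m\sigma\nu}{1-\kappa_0^m},\qquad X=\frac{1+D}\theta.$$

Consider variables $\xi\in[-X,X]$ and $s_+,s_-\ge0$, and let $r_1=\theta\xi-\beta(s_+-s_-)$. In a reference system, their gradients are $\theta r_1$ and $\beta(\nu\mp r_1)$, respectively. The local step size is $\bar h$ for $\xi$ and at least one for $s_\pm$.

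Start from $(\xi,s_+,s_-)=(X,0,0)$. We claim that, after $j\le m$ central steps, $s_-=0$ and the values of $r_1$, $s_+$, and $\xi$ are

$$\rho_j=1+D\kappa_0^j,\qquad s_j=\beta\sum_{i<j}(\rho_i-\nu),\qquad\xi_j=\frac{\rho_j+\beta s_j}\theta.$$

These sequences satisfy the unclipped recursions for $\xi$ and $s_+$. The sequence $s_j$ is strictly concave, and the choice of $D$ gives $s_0=s_m=0$. Hence $s_j>0$ for $0<j<m$, and $\rho_m<\rho_{m-1}<\nu$. Also, $\xi_j$ is positive and decreasing, and the gradient for $s_-$ is always positive. This proves the claim.

In the local phase, both $s_+$ and $s_-$ start at zero with strictly positive gradients. For $\xi$, (21) and $\rho_m\ge1$ give

$$\theta(\xi_m-\bar h\theta\rho_m)=\rho_m(1-\sigma\bar h)<-(\rho_m+m\sigma\nu)=-\theta X.$$

All three variables are therefore pushed strictly beyond their lower limits, and the round trip ends at $(-X,0,0)$. By symmetry, the next one returns to $(X,0,0)$.

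*3) The network.* Choose $\chi>0$ with $\sigma+2\beta^2+2\chi^2<1$. Let $S=\sum_{j<m}s_j>0$. Since $h(\chi^2)<n$, we can choose $\bar s$ with

$$\frac S{m+n}<\bar s<\frac S{m+h(\chi^2)}.\tag{22}$$

Introduce variables $v,w_1,w_2\ge0$. For small $\varepsilon>0$, let the residuals of the four users be $r_1$ and

$$\begin{aligned}r_2&=\beta\nu/\varepsilon+\varepsilon(s_++s_-)-\varepsilon^4(v+w_1+w_2),\\r_3&=\varepsilon(s_++s_--\bar s-v+w_1+w_2),\\r_4&=\chi(w_1-w_2).\end{aligned}$$

Split $\xi$ among $C_0$ APs, and assign one AP to each of the other five variables. Then $\|\mathbf L\|^2\le1$ for small $\varepsilon$.

All residuals vanish at $\xi=0$, $s_\pm=\bar s/2$, $v=v^\star$, and $w_1=w_2=v^\star/2$, where $2\varepsilon^4v^\star=\beta\nu/\varepsilon+\varepsilon\bar s$. Give the five nonnegative variables the upper limit $2v^\star$. For small $\varepsilon$, this zero of the residual is an interior point.

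*4) An invariant set.* We show that, for small $\varepsilon$, the set

$$(\xi,s_+,s_-)=(\pm X,0,0),\qquad0\le v\le\varepsilon,\qquad0\le w_1=w_2\le\varepsilon\tag{23}$$

is mapped into itself by a round trip. The constants in $\mathcal O(\cdot)$ below do not depend on $\varepsilon$ or on the starting point in (23).

A round trip has a fixed number of steps, and $w_1=w_2$ throughout by symmetry. By induction over the steps, $v$ and $w_1$ move by $\mathcal O(\varepsilon^2)$, and the gradients for $(\xi,s_+,s_-)$ differ from those of the reference system by $\mathcal O(\varepsilon^2)$. These three variables thus stay within $\mathcal O(\varepsilon^2)$ of the reference trajectory, and the upper limits $2v^\star$ are never reached. The reference inequalities in the local phase are strict, so the round trip ends exactly at $(\mp X,0,0)$.

At the $j$th central iterate, $0\le j\le m$, the gradients for $v$ and $w_1$ are

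$$-\varepsilon^2(s_j-\bar s)+\mathcal O(\varepsilon^3)\qquad\text{and}\qquad\varepsilon^2(s_j-\bar s)+\mathcal O(\varepsilon^3).$$

Their local step sizes are $n+\mathcal O(\varepsilon^2)$ and $h(\chi^2)+\mathcal O(\varepsilon^2)$. Since $s_m=0$, the total amounts subtracted from them in a round trip, before clipping, are

$$\varepsilon^2\big[(m+n)\bar s-S\big]+\mathcal O(\varepsilon^3)\qquad\text{and}\qquad\varepsilon^2\big[S-(m+h(\chi^2))\bar s\big]+\mathcal O(\varepsilon^3).$$

Both are positive by (22). If one of these variables is never clipped during the round trip, it ends below its starting value. If it is clipped at zero, it ends at $\mathcal O(\varepsilon^2)\le\varepsilon$. Thus (23) is invariant.

Choose $\mathbf V_1,\dots,\mathbf V_\tau$ in this set. Every executed precoder then has $|r_1|=1+D$, so $f_t(\mathbf V_t)\ge\alpha$ for all $t$. ■

## References

[1] J. Wang, M. Dong, B. Liang, G. Boudreau, and H. Abou-Zeid, "Hierarchical semi-online optimization for cooperative MIMO networks with information parsing," extended version of a paper in *Proc. IEEE INFOCOM*, 2022.

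[2] J. Wang, B. Liang, M. Dong, G. Boudreau, and H. Abou-Zeid, "Hierarchical online convex optimization," arXiv:2106.13853, 2021.

[3] L. Miretti and S. Stańczak, "Unlocking the potential of local CSI in cell-free networks with channel aging and fronthaul delays," arXiv:2404.12786, 2024.

[4] Y. Liu *et al.*, "A communication-efficient collaborative learning framework for distributed features," arXiv:1912.11187, 2019.

[5] C. Ma, V. Smith, M. Jaggi, M. I. Jordan, P. Richtárik, and M. Takáč, "Adding vs. averaging in distributed primal-dual optimization," in *Proc. ICML*, 2015.

[6] D. Young, "On Richardson's method for solving linear systems with positive definite matrices," *J. Math. and Phys.*, vol. 32, 1953.

[7] S. Oymak, "Provable super-convergence with a large cyclical learning rate," arXiv:2102.10734, 2021.

[8] B. Grimmer, K. Shu, and A. L. Wang, "Accelerated gradient descent via long steps," arXiv:2309.09961, 2023.

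[9] J. Bok and J. M. Altschuler, "Accelerating proximal gradient descent via silver stepsizes," arXiv:2412.05497, 2024.

[10] J. Lottes, "Optimal polynomial smoothers for multigrid V-cycles," *Numer. Linear Algebra Appl.*, vol. 30, 2023.

[11] O. Güler, "New proximal point algorithms for convex minimization," *SIAM J. Optim.*, vol. 2, 1992.

[12] D. Kim and J. A. Fessler, "Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions," *J. Optim. Theory Appl.*, vol. 188, 2021.

[13] J. Lee, C. Park, and E. K. Ryu, "A geometric structure of acceleration and its role in making gradients small fast," in *Proc. NeurIPS*, 2021.

[14] Y. Nesterov, A. Gasnikov, S. Guminov, and P. Dvurechensky, "Primal–dual accelerated gradient methods with small-dimensional relaxation oracle," *Optim. Methods Softw.*, vol. 36, 2021.

[15] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995, Sec. 5.1.

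[16] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, 1992.

[17] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Exact worst-case performance of first-order methods for composite convex optimization," *SIAM J. Optim.*, vol. 27, 2017.
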